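\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{The SDP bound for the floor layout problem:\\ A short proof by second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huchette, Dey and Vielma compare a combinatorial dual bound for the floor layout problem with semidefinite programming (SDP) relaxations. Their main result is that one round of lifting of the one-dimensional formulation, with or without a semidefinite constraint, yields exactly the bound obtained by laying out each pair of components separately. We give a short proof with no case analysis: the linear relaxation contains an affine image of a box, and the lifted solution consists of the moments of independent random variables, one for each coordinate of the box. The proof covers every instance whose linear relaxation is feasible, and it repairs an error in the original argument. We also determine exactly when the companion equality for a two-dimensional SDP relaxation holds.
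\end{abstract}

\section{Introduction}

To show that a relaxation gives a weak dual bound, one exhibits a feasible point of low cost. For lifted relaxations \citep{SA,LS} this can be laborious, since the point must satisfy many product constraints and its moment matrix must be positive semidefinite.

\citet{HDS} take this route for the floor layout problem (FLP). They define combinatorial bounds $\omega_2\le\omega_3\le\cdots$ by solving small subinstances, and argue that SDP relaxations do no better than the first of these. The central statement, their Proposition~4.2, is that the lifted LP and SDP relaxations of the one-dimensional problem both have value $\omega_2$. Their proof, the only one we know of, writes out eleven families of lifted constraints, tests a candidate point according to how two pairs of indices overlap, and diagonalizes the moment matrix by row and column operations. For related negative results on relaxations of non-overlap constraints, see \citet{Kh}.

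In this note we prove that statement, as Theorem~\ref{thm:main}, with one substitution and one identity. Only the original constraints have to be checked, and semidefiniteness is automatic. We keep the values that \citet{HDS} give to the original variables, but we change those of the product variables; their values can be infeasible when the widths are uneven. The closest antecedent of our construction is Theorem~4.1 of \citet{GT}, which builds a solution of the Lov\'asz--Schrijver relaxation from a diagonal covariance matrix. Our contribution is a system of coordinates in which that idea works for the FLP. No result from these papers is used in the proofs.

We then take moments in the same way for the two-dimensional relaxation of \citet{TAV}, the subject of Proposition~4.3 of \citet{HDS}. Its value is $\omega_2$ when the bounds on the widths come from aspect ratios, as they do there. For arbitrary bounds the equality can fail, and we give an exact criterion.

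\section{Combinatorial dual bounds}

We recall the bounding principle, which is Theorem~2.2 of \citet{HDS}. Write $\llbracket n\rrbracket\defeq\{1,\dots,n\}$, and let $x_S$ be the restriction of $x\in\bbR^n$ to the coordinates in $S$.

\begin{proposition}\label{prop:valid}
Let $Q\subseteq R\subseteq\bbR^n$ and $f\in\bbR^n$. For each $S$ in a family $\mathcal S$ of subsets of $\llbracket n\rrbracket$, take $P_S\supseteq\{x_S:x\in Q\}$ and put $\gamma_S\defeq\inf_{w\in P_S}f_S^Tw$. Then
\[
\inf\{f^Tx : x\in R,\ f_S^Tx_S\ge\gamma_S\ \ \forall S\in\mathcal S\}\ \le\ \inf_{x\in Q}f^Tx .
\]
\end{proposition}
\begin{proof}
Every $x\in Q$ is feasible for the problem on the left.
\end{proof}

\section{Floor layout problem}

An instance of the FLP has $N\ge2$ rectangular components, an $L^x\times L^y$ floor, and weights $p_{i,j}\ge0$ for $i<j$. Component $i$ receives a center $(c_i^x,c_i^y)$ and an \emph{admissible shape}, that is, positive half-widths with
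\begin{equation}\label{eq:shape}
lb_i^s\le\ell_i^s\le ub_i^s\quad\forall s\in\{x,y\},\qquad 4\ell_i^x\ell_i^y\ge A_i .
\end{equation}
The components must lie on the floor without overlapping. The cost to be minimized is $\sum_{i<j}p_{i,j}(|c_i^x-c_j^x|+|c_i^y-c_j^y|)$. Following \citet{HDS}, we take the two-dimensional floor to be large enough for every layout, which in half-widths means $L^s\ge2\sum_i ub_i^s$. We also suppose, as their formula for $\omega_2$ implicitly does, that each bound $lb_i^s$ is attained by some admissible shape.

\subsection{One-dimensional formulation}

In the one-dimensional problem (1D-FLP), the components are intervals with fixed half-widths $\ell_i>0$, and the floor has length $L$. Let $K$ be the polyhedron of points $\lambda=(c,d,z)$ satisfying
\begin{subequations}\label{eq:K}
\begin{alignat}{2}
&d_{i,j}\ge|c_i-c_j| &\qquad&\forall i<j,\label{eq:dist}\\
&d_{i,j}\ge\ell_i+\ell_j &&\forall i<j,\label{eq:cut}\\
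&c_i+\ell_i\le c_j-\ell_j+L(1-z_{i,j}) &&\forall i\ne j,\label{eq:bigM}\\
&z_{i,j}+z_{j,i}=1,\quad 0\le z_{i,j}\le1 &&\forall i\ne j,\label{eq:z}\\
&0\le c_i\le L &&\forall i.\label{eq:c}
\end{alignat}
\end{subequations}
The 1D-FLP asks to minimize $\sum_{i<j}p_{i,j}d_{i,j}$ over the points of $K$ with binary $z$. This is the formulation of \citet{LW} as used by \citet{HDS}, who add the valid inequalities \eqref{eq:cut}.

In one dimension our only assumption on the floor is
\begin{equation}\label{eq:floor}
m_{i,j}\defeq L/2-\ell_i-\ell_j\ge0\qquad\forall i\ne j .
\end{equation}
This follows from the assumption $L\ge2\sum_i\ell_i$ that every layout fits. Indeed, it holds whenever $K\ne\emptyset$, as one sees by adding \eqref{eq:bigM} for $(i,j)$ and $(j,i)$.

\subsection{The pairwise bound}

For $C\subseteq\llbracket N\rrbracket$, let $\gamma(C)$ be the optimal cost of laying out the components in $C$ alone. The level-$k$ combinatorial bound is
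\[
\omega_k\defeq\min\Big\{\sum_{i<j}p_{i,j}d_{i,j}\ :\ d\ge0,\ \sum_{i,j\in C,\ i<j}p_{i,j}d_{i,j}\ge\gamma(C)\ \text{ whenever }|C|\le k\Big\}.
\]
It is a dual bound by Proposition~\ref{prop:valid}, and it is nondecreasing in $k$. At level two the constraints decouple, and the best layout of a pair places the two components side by side. Hence, with $h^s_{i,j}\defeq lb_i^s+lb_j^s$,
\[
\omega_2=\sum_{i<j}p_{i,j}(\ell_i+\ell_j)\quad\text{(1D-FLP)},\qquad
\omega_2=\sum_{i<j}p_{i,j}\min\{h^x_{i,j},h^y_{i,j}\}\quad\text{(FLP)}.
\]

\section{Comparison to LP and SDP bounds}

\subsection{A box in the LP relaxation}

Let $u=(a,b)$ have a coordinate $a_i$ for each component and a coordinate $b_{i,j}$ for each $i<j$, and write $b_{j,i}\defeq-b_{i,j}$. Define an affine map $u\mapsto\lambda(u)$ by
\begin{equation}\label{eq:map}
c_i(u)=\frac L2+a_i,\qquad d_{i,j}(u)=\ell_i+\ell_j,\qquad z_{i,j}(u)=\frac12+\frac{a_j-a_i+b_{i,j}}{L}.
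\end{equation}
For every $u$, the point $\lambda(u)$ has cost $\omega_2$ and satisfies $z_{i,j}+z_{j,i}=1$. The map is chosen so that $a$ cancels from \eqref{eq:bigM}.

\begin{lemma}\label{lem:box}
If $|a_i|\le\ell_i$ for all $i$ and $|b_{i,j}|\le m_{i,j}$ for all $i<j$, then $\lambda(u)\in K$.
\end{lemma}
\begin{proof}
Constraint \eqref{eq:bigM} becomes $b_{i,j}\le m_{i,j}$, and \eqref{eq:cut} is tight. Constraints \eqref{eq:dist}, \eqref{eq:z} and \eqref{eq:c} hold because $|a_i-a_j|\le\ell_i+\ell_j$, $|a_j-a_i+b_{i,j}|\le L/2$ and $|a_i|\le L/2$.
\end{proof}

\subsection{Lifted relaxations for the 1D-FLP}

Write \eqref{eq:K} as a list of affine inequalities $g(\lambda)\ge0$, and form the products
\begin{equation}\label{eq:products}
z_{r,s}\,g(\lambda)\ge0,\qquad(1-z_{r,s})\,g(\lambda)\ge0\qquad\forall r\ne s .
\end{equation}
The \emph{lifted LP representation} replaces each monomial $vz_{r,s}$, where $v$ is a coordinate of $\lambda$, by a variable $y(v,z_{r,s})$. These variables satisfy $y(z_{i,j},z_{r,s})=y(z_{r,s},z_{i,j})$ and $y(z_{r,s},z_{r,s})=z_{r,s}$. The \emph{lifted SDP representation} requires in addition that $M\succeq0$, where the moment matrix $M$ is the linearization of $\binom1z\binom1z^{T}$.

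\begin{theorem}\label{thm:main}
Under \eqref{eq:floor}, both the lifted LP and the lifted SDP representation of the 1D-FLP have optimal value $\omega_2$.
\end{theorem}

\begin{proof}
The two products in \eqref{eq:products} add up to $g(\lambda)\ge0$. So both representations imply \eqref{eq:cut} and have value at least $\omega_2$. It remains to find a solution of the SDP with cost $\omega_2$.

Let the coordinates of $u$ be independent random variables with mean zero and
\[
\E[a_i^2]=\tfrac L2\,\ell_i,\qquad \E[b_{i,j}^2]=\tfrac L2\,m_{i,j},
\]
which is possible by \eqref{eq:floor}. Set
\[
\hat\lambda\leftarrow\E[\lambda(u)]=\lambda(0),\qquad \hat y(v,z_{r,s})\leftarrow\E[v(u)\,z_{r,s}(u)] .
\]
The cost is $\omega_2$, and each linearized product evaluates to the expectation of that product. In particular, $M$ is a matrix of second moments, so it is symmetric and positive semidefinite.

Fix $r\ne s$ and consider the vector
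\[
u^{r,s}\defeq2\,\E[z_{r,s}(u)\,u]=\tfrac2L\,\E[(a_s-a_r+b_{r,s})\,u].
\]
By independence, its coordinates are $a_r=-\ell_r$, $a_s=\ell_s$, $b_{r,s}=m_{r,s}$, and zero elsewhere. Thus $z_{r,s}(u^{r,s})=1$, and $\lambda(u^{r,s})\in K$ by Lemma~\ref{lem:box}. Since $\E[z_{r,s}(u)]=1/2$, linearity of expectation gives
\begin{equation}\label{eq:key}
\E\big[z_{r,s}(u)\,g(\lambda(u))\big]=\tfrac12\,g\big(\lambda(u^{r,s})\big)\qquad\text{for every affine }g .
\end{equation}
Taking $g=z_{r,s}$ yields $\hat y(z_{r,s},z_{r,s})=1/2=\hat z_{r,s}$. Taking $g$ to be a constraint of $K$ yields the first inequality in \eqref{eq:products}. The second is the first for the pair $(s,r)$, because $1-z_{r,s}(u)=z_{s,r}(u)$.
\end{proof}

Note that the random vector $u$ need not lie in the box, and $z(u)$ need not be binary. Lemma~\ref{lem:box} is applied only to the deterministic vectors $u^{r,s}$. The proof also covers the weaker relaxations in which \eqref{eq:cut} is appended after lifting.

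The point in Appendix~A of \citet{HDS} differs from ours in two ways, and the instance $\ell=(1,1,3)$, $L=10$, $p\equiv1$ shows that both matter. First, that point has $\hat y(d_{1,2},z_{1,3})=1$, $\hat y(c_1,z_{1,3})=L/4-\ell_3/2$ and $\hat y(c_2,z_{1,3})=L/4$. The product of $z_{1,3}$ with $d_{1,2}+c_1-c_2\ge0$ then evaluates to $-1/2$, so the point is infeasible. Second, it makes the $z$ variables of different pairs uncorrelated, with mean $1/2$. No solution of cost $\omega_2$ can do so here. Its values $2y(\cdot,z_{1,3})$ would form a point of $K$ with $z_{1,3}=1$, $z_{3,2}=1/2$ and $d_{1,2}=2$, which would force the incompatible inequalities $c_3-c_1\ge4$, $c_3-c_2\le1$ and $c_2-c_1\le2$.

\subsection{A specialized SDP formulation for the FLP}

\citet{TAV} describe the relative position of each pair of rectangles by two $\pm1$ variables, and they relax the products of these variables to a semidefinite matrix. Appendix~\ref{app} states the model. Say that a pair $i<j$ \emph{prefers} the direction $s$ if $p_{i,j}>0$ and $h^s_{i,j}$ is strictly the smaller of $h^x_{i,j}$ and $h^y_{i,j}$.

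\begin{proposition}\label{prop:2D}
The SDP relaxation of \citet{TAV} has value at least $\omega_2$. Equality holds if and only if there are admissible shapes with
\begin{equation}\label{eq:criterion}
\ell_i^s=lb_i^s\ \text{ and }\ \ell_j^s=lb_j^s\qquad\text{whenever $(i,j)$ prefers $s$.}
\end{equation}
In particular, equality holds if $lb_i^x=lb_i^y$ for all $i$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

In this model \citet{HDS} use the bounds on the widths to enforce aspect ratios. On a large floor such bounds are the same in both directions \citep[Observation~1]{HDSb}, so we recover their Proposition~4.3.

That statement does not extend to arbitrary bounds. Let component~1 have half-widths in $[1,2]^2$ and $A_1=8$, and let components 2 and 3 have fixed half-widths $(1,2)$ and $(2,1)$. Take $L^x=L^y=10$, $p_{1,2}=p_{1,3}=1$ and $p_{2,3}=0$. Then $(1,2)$ prefers $x$ and $(1,3)$ prefers $y$. Condition \eqref{eq:criterion} would give component~1 an area of $4$, so the SDP bound is strictly greater than $\omega_2$.

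\appendix
\section{Proof of Proposition~\ref{prop:2D}}\label{app}

We use the model as presented in Appendix~B of \citet{HDS}, and hence without symmetry-breaking constraints. We rewrite it in half-widths and eliminate its slack variables. The floor is centered at the origin. For $i<j$, a sign $\sigma_{i,j}$ selects the direction of separation and a sign $\alpha_{i,j}$ selects the order. Abbreviate
\[
t^x_{i,j}=\frac{1+\sigma_{i,j}}2,\quad t^y_{i,j}=\frac{1-\sigma_{i,j}}2,\quad
z^s_{i,j}=t^s_{i,j}\frac{1+\alpha_{i,j}}2,\quad z^s_{j,i}=t^s_{i,j}\frac{1-\alpha_{i,j}}2,
\]
and let $d^s_{j,i}=d^s_{i,j}$. The model minimizes $\sum_{i<j}p_{i,j}(d^x_{i,j}+d^y_{i,j})$ subject to \eqref{eq:shape} and, for $s\in\{x,y\}$,
\begin{subequations}
\begin{alignat}{2}
&d^s_{i,j}\ge h^s_{i,j}t^s_{i,j} &\quad&\forall i<j,\label{eq:T1}\\
&d^s_{i,j}\ge\ell^s_i+\ell^s_j-L^s(1-t^s_{i,j}) &&\forall i<j,\label{eq:T2}\\
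&0\le d^s_{i,j}+c^s_i-c^s_j\le2(1-z^s_{i,j})(L^s-h^s_{i,j}) &&\forall i\ne j,\label{eq:T3}\\
&c^s_i-c^s_j+\ell^s_i+\ell^s_j\le2(1-z^s_{i,j})L^s &&\forall i\ne j,\label{eq:T4}\\
&|c^s_i|\le L^s/2-\ell^s_i &&\forall i,\label{eq:T5}\\
&(\sigma_{i,j}+\sigma_{j,k})(\sigma_{i,j}+\sigma_{i,k})(\alpha_{i,j}+\alpha_{j,k})(\alpha_{i,j}-\alpha_{i,k})=0 &&\forall i<j<k.\label{eq:T6}
\end{alignat}
\end{subequations}
We have corrected one coefficient. Read in the full-width units of that appendix, the printed form of \eqref{eq:T1} has twice our right-hand side, and would exclude feasible layouts.

The SDP relaxation lets the signs range over $[-1,1]$ and replaces their products by new variables, using $\sigma_{i,j}^2=\alpha_{i,j}^2=1$. It requires the linearization of $vv^T$ to be positive semidefinite, where $v$ lists $1$, the signs, and certain products of two signs. The proof does not depend on which products are listed.

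\begin{proof}
By \eqref{eq:T1}, every feasible point satisfies
\[
d^x_{i,j}+d^y_{i,j}\ \ge\ h^x_{i,j}t^x_{i,j}+h^y_{i,j}t^y_{i,j}\ \ge\ \min\{h^x_{i,j},h^y_{i,j}\},
\]
so the value is at least $\omega_2$. Suppose that it equals $\omega_2$, and take feasible points whose costs tend to $\omega_2$. By compactness we may assume that their shapes converge to admissible shapes. If $(i,j)$ prefers $s$, the display and \eqref{eq:T1} force $t^s_{i,j}\to1$ and $d^s_{i,j}\to h^s_{i,j}$. In the limit \eqref{eq:T2} gives $\ell^s_i+\ell^s_j\le lb^s_i+lb^s_j$, which implies \eqref{eq:criterion}.

Conversely, take admissible shapes satisfying \eqref{eq:criterion}, and let $\varepsilon,\varepsilon'$ be independent uniform random signs. Put $\alpha_{i,j}=\varepsilon$ for all $i<j$. Put $\sigma_{i,j}=1$ if $(i,j)$ prefers $x$, $\sigma_{i,j}=-1$ if it prefers $y$, and $\sigma_{i,j}=\varepsilon'$ otherwise. Assign to each sign, and to each product of signs, its expectation. The semidefinite constraint holds because $\E[vv^T]\succeq0$, and \eqref{eq:T6} holds because its last factor vanishes identically. The resulting values satisfy $\hat t^s_{i,j}\in\{0,\frac12,1\}$ and $\hat z^s_{i,j}=\hat z^s_{j,i}=\hat t^s_{i,j}/2\le\frac12$.

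Now set $\hat c\leftarrow0$ and $\hat d^s_{i,j}\leftarrow h^s_{i,j}\hat t^s_{i,j}$. This satisfies \eqref{eq:T1} and has cost $\omega_2$. Constraints \eqref{eq:T3}--\eqref{eq:T5} follow from $2(1-\hat z^s_{i,j})\ge1$ and
\[
0\le\hat d^s_{i,j}\le h^s_{i,j}\le\ell^s_i+\ell^s_j\le L^s/2 .
\]
Finally, if $\hat t^s_{i,j}=1$, then $(i,j)$ prefers $s$, and \eqref{eq:T2} is tight by \eqref{eq:criterion}. Otherwise $\hat t^s_{i,j}\le\frac12$, and the right-hand side of \eqref{eq:T2} is at most zero.

If $lb^x_i=lb^y_i$ for all $i$, then no pair prefers a direction, and \eqref{eq:criterion} holds vacuously.
\end{proof}

\end{document}
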